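# The Sparsity Limit of Overlapping DCT Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several image reconstruction algorithms assume that the discrete cosine transform (DCT) is sparse on all overlapping patches at once. We determine how sparse it can be. A nonconstant image with $\ell_p$-summable overlapping-patch coefficients exists if and only if $p>(3-\sqrt5)/2\approx0.382$, the inverse square of the golden ratio. Smooth images cannot go below $p=1/2$, and the gap is filled by devil's staircases. Consequently, the best possible decay exponent of the squared error from keeping $s$ coefficients is $2+\sqrt5$. It drops to $3$ if the image is smooth or if every patch has the same budget. For pixelized images we prove a total variation inequality whose power of the patch size is optimal at and below the critical exponent.

## I. Introduction

Thresholding the DCT of overlapping patches and averaging the results is a standard image processing step [2], closely related to cycle spinning [3]. Yuan, Jiang, Huang and Wilford [1] built their SLOPE algorithm for a lensless camera on this step. They model the image as sparse in the overlapping-patch coefficients, and argue that these are sparser than wavelet coefficients.

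On a single grid of disjoint blocks, any coefficient pattern belongs to some image. Overlapping patches share pixels, so their coefficients cannot be chosen freely. This raises a question about the model itself: *how sparse can the overlapping-patch DCT of a nonconstant image be?*

Earlier work treats neighboring questions. The DCT of a ramp decays only quadratically, because the implicit even extension has corners [4]. Its lack of sparsity has been studied in JPEG decoding [5]. Batenkov, Romano and Elad [6] investigate signals whose patches are all exactly sparse in a local dictionary. Hel-Or and Ben-Artzi [7] analyze the denoising gain from redundancy, and Ottosen and Nielsen [8] give upper bounds on the approximation error of windowed frames. We know of no earlier limit on compressibility that holds for every image.

The ramp suggests that the limit is $p=1/2$. We show that it is not.

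- The critical exponent is $p^*=(3-\sqrt5)/2$. At or below it, only constant images have $\ell_p$-summable coefficients.
- Every $p>p^*$ is attained by a continuous, monotone image. For $p<1/2$, no nonconstant image with an integrable gradient attains it.
- For $p\le p^*$, the smallest average $\ell_p^p$ cost of $q\times q$ patches of unit contrast is $q^{\kappa+o(1)}$, where $\kappa=(p^2-3p+1)/(2-p)$.

The proofs use three classical ideas: the coefficient bound for Hardy spaces with $p<1$ [9], the $\ell_1$–$\ell_\infty$ form of the uncertainty principle [10], [11], and Riesz products [12]. Smoothness measured in $L^p$ with $p<1$ has long been known to behave unusually [13].

Section II sets up the image models. Section III gives the results and their bearing on SLOPE, and Section IV concludes. The Appendix contains the complete proofs of the theorems.

## II. Mathematical Formulation

### A. Analog Image

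Take the side of a patch as the unit of length. An analog image is a real function $I\in L^2([0,L]^2)$ with $L\ge2$. The patch at position $v\in[0,L-1]^2$ has the expansion
$$I(v+u)=\sum_{j,l\ge0}c_{jl}(v)\cos(\pi ju_1)\cos(\pi lu_2),\qquad u\in[0,1]^2 .$$
Let $c(v)$ be the vector of AC coefficients, those with $(j,l)\ne(0,0)$. We measure sparsity by
$$E_p(I)=\int\|c(v)\|_p^p\,dv .$$
The coefficients are uniformly bounded, so the condition $E_p(I)<\infty$ becomes stronger as $p$ decreases.

### B. Pixelized Image

Let $X\in\mathbb R^{n\times n}$, with patch side $q\ge2$ and $n\ge2q-1$. Put $\omega_j=\pi j/q$ and $\phi_j(u)=\cos(\omega_j(u+\frac12))$. The patch at $t\in\{0,\dots,n-q\}^2$ is
$$X(t+u)=\sum_{j,l=0}^{q-1}a_{jl}(t)\phi_j(u_1)\phi_l(u_2),\qquad u\in\{0,\dots,q-1\}^2 .$$
The orthonormal DCT coefficient is $qa_{jl}$ times a factor in $[\frac12,1]$. With $a(t)$ the AC vector, define
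$$E_p(X)=\operatorname{avg}_t\|a(t)\|_p^p .$$
Let $V(t)$ be the largest total variation along a row or column of the patch. The contrast of the patch, its maximum minus its minimum, is at most $2V(t)$.

For $0<p<1$ we write
$$\theta=\frac{1-p}{2-p},\qquad \kappa=\theta-p=\frac{p^2-3p+1}{2-p}.$$
Thus $\kappa\ge0$ exactly when $p\le p^*$.

## III. Sparsity of Overlapping Patches

### A. Limit for Pixelized Images

**Theorem 1.** *Let $0<p<1$, $q\ge2$ and $n\ge2q-1$.*

*(a) Every image $X$ satisfies*
$$E_p(X)\ \ge\ c_p\,q^{\kappa}\operatorname{avg}_tV(t)^p, \tag{1}$$
*where $c_p>0$ depends only on $p$.*

*(b) Let $\varepsilon>0$. There is an image whose patches all have $V(t)$ equal to their contrast and lying in $[\frac12,1]$, such that*
$$E_p(X)\le C_p\ \text{ if }p>p^*,\qquad E_p(X)\le C_{p,\varepsilon}\,q^{\kappa+\varepsilon}\ \text{ if }p\le p^* .$$

*Proof.* The Appendix carries out the following steps.

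1. The even extension at a patch boundary conflicts with the neighboring patch unless the image is flat there. Small $E_p$ therefore forces the gradient to concentrate in space.
2. Small $E_p$ also forces the gradient to concentrate in frequency. An uncertainty inequality then gives (1).
3. For (b), we take as gradient a product of narrow positive kernels at geometrically increasing frequencies. Each factor multiplies the cost of concentration in space and the cost in frequency. The two multipliers can be balanced at a constant times $R^\kappa$, where $R$ is the ratio between successive frequencies. ∎

For comparison, a ramp of unit contrast costs $E_p\asymp q^{1-2p}$ when $p<1/2$. Since $1-2p-\kappa=(1-p)^2/(2-p)>0$, the ramp misses the optimum by a power of $q$.

### B. Limit for Analog Images

**Theorem 2.**

*(a) A nonconstant image with $E_p(I)<\infty$ exists if and only if $p>p^*$. For each such $p$, it can be taken to be a continuous monotone function of one coordinate.*

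*(b) Let $p<1/2$ and $E_p(I)<\infty$. If $I\in W^{1,1}$, or if $\int\|c(v)\|_p\,dv<\infty$, then $I$ is constant.*

*(c) If $I$ is smooth on $[0,L]^2$, then $\sup_v\|c(v)\|_p<\infty$ for every $p>1/2$.*

*Proof.* Integration by parts gives $|c_{jl}|\le C(1+j)^{-2}(1+l)^{-2}$ for smooth $I$, which proves (c). Parts (a) and (b) are proved in the Appendix. ∎

For $p^*<p<1/2$, the function in (a) has derivative zero almost everywhere. It is a devil's staircase.

### C. Approximation Rates

Suppose that we keep a set $S(v)$ of AC coefficients in each patch, and discard the energy
$$\int\sum_{(j,l)\notin S(v)\cup\{(0,0)\}}c_{jl}(v)^2\,dv .$$
Let $\sigma^2(s)$ be its infimum under the *shared budget* $\int|S(v)|\,dv\le s$. This corresponds to one threshold for all patches. Let $\bar\sigma^2(s)$ be its infimum under the *equal budget* $|S(v)|\le s$ for all $v$.

**Corollary 1.** *The supremum of the exponents $\gamma$ for which some nonconstant image has error $O(s^{-\gamma})$ is as follows.*

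| | Smooth images, or $W^{1,1}$ | All images |
|---|---|---|
| Equal budget, $\bar\sigma^2$ | $3$ | $3$ |
| Shared budget, $\sigma^2$ | $3$ | $2+\sqrt5$ |

*Proof.* We use the standard link between summability and rates [14]. Let $c^*$ be the decreasing rearrangement of the AC coefficients over all positions and frequencies. Then $\sigma^2(s)=\int_s^\infty(c^*)^2$ and $E_p=\int_0^\infty(c^*)^p$.

For $p<2$, finiteness of $E_p$ gives $\sigma^2(s)=O(s^{1-2/p})$. Conversely, $s\,c^*(2s)^2\le\sigma^2(s)$, so the rate $O(s^{-\gamma})$ gives $E_p<\infty$ for all $p>2/(\gamma+1)$. The second row now follows from Theorem 2 and the identity $2/p^*-1=2+\sqrt5$.

For the first row, Theorem 2(c) supplies every $\gamma<3$. Let $e_s(v)$ be the best $s$-term $\ell_2$ error of $c(v)$. Hölder's inequality on dyadic blocks of the sorted entries gives
$$\|c(v)\|_p^p\le\|c(v)\|_2^p+\sum_{k\ge0}2^{k(1-p/2)}e_{2^k}(v)^p .$$
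If $\bar\sigma^2(s)=O(s^{-\gamma})$ with $\gamma>3$, choose $2/(\gamma+1)<p<1/2$. The series then converges in $L^{2/p}(dv)$. Hence $\|c(v)\|_p$ is integrable, and $I$ is constant by Theorem 2(b). ∎

### D. Relation to SLOPE

*Remarks:*

- **Comparison with wavelets.** For any prescribed $p>0$, wavelets with enough vanishing moments put the coefficients of a smooth image in $\ell_p$ [14]. For smooth images, the comparison proposed in [1] is therefore reversed at high resolution.

- **Patch averaging does not remove the limit.** Let $\hat I$ be the average of the patch estimates after hard or soft thresholding within a shared budget $s$. In each patch, the inner product of the error with $I$ is at least a quarter of the discarded energy. The patch positions covering any point have area at most one. Integrating over patches gives $\sigma^2(s)\le4\|I\|_2\|I-\hat I\|_2$. Thus $\|I-\hat I\|_2^2$ cannot decay with an exponent above $2(2+\sqrt5)$ for nonconstant $I$. We do not claim that this last exponent is sharp.

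- **Scope.** The results concern patches at every position, without the optional clustering step of [1]. The constants are not optimized. The advantage of staircases is asymptotic in $q$, and we make no numerical claim for $8\times8$ patches.

## IV. Conclusion

Overlap places a universal limit on DCT sparsity, at the exponent $(3-\sqrt5)/2$. Going beyond the smooth-image exponent $1/2$ requires both a singular image and a budget shared between patches. The corresponding limit for jointly transformed clusters of patches remains open.

## Appendix: Proofs of Theorems 1 and 2

Fix $0<p<1$. Constants $C,C_0,C_1$ depend only on $p$, and $C_R$ may also depend on $R$. Write $e(t)=e^{2\pi\mathrm it}$. We repeatedly use
$$|y+z|^p\le|y|^p+|z|^p,\qquad \|z\|_1\le\|z\|_p,\qquad \|z\|_1\le\|z\|_\infty^{1-p}\|z\|_p^p .$$
One-dimensional signals carry the notation of Section II with a single index.

### A. A Kernel

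**Lemma 1.** *For every integer $D\ge1$ there is a trigonometric polynomial $g\ge0$ of period $1$ and degree at most $D$, with $\hat g(0)=1$ and*
$$g(t)\le CD(1+D|t|)^{-2/p},\qquad |t|\le\tfrac12 .$$
*In particular, $|\hat g|\le1$, $g\le2D+1$ and $\int_0^1g^p\le CD^{p-1}$.*

*Proof.* Put $h=\lceil1/p\rceil$ and $m=\lfloor D/h\rfloor+1$, so that $D/h<m\le2D$. Normalize the Jackson kernel $(\sin\pi mt/\sin\pi t)^{2h}$ to have mean one. Its degree is $h(m-1)\le D$.

The quotient has modulus at most $\min(m,1/(2|t|))$, and it is at least $2m/\pi$ for $|t|\le1/(2m)$. The normalizing factor is therefore at most $Cm^{1-2h}$, and the bound follows. ∎

### B. The Lower Bound

**Lemma 2.** *Let $a$ and $a'$ be the AC vectors of $(y_0,\dots,y_{q-1})$ and $(y_1,\dots,y_q)$. Then*
$$|y_1-y_0|^p+|y_q-y_{q-1}|^p\le Cq^{p-1}\big(\|a\|_p^p+\|a'\|_p^p\big).$$

*Proof.* Including the DC terms, define on all integers
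$$r(u)=\sum_{j=0}^{q-1}\big[a'_j\phi_j(u)-a_j\phi_j(u+1)\big]=\sum_{|j|<q}\rho_je^{\mathrm i\omega_ju}.$$
The two patches agree on their overlap, so $r(u)=0$ for $0\le u\le q-2$. Since $\phi_j(-1)=\phi_j(0)$, we have $r(-1)=y_1-y_0$. The equation $r(0)=0$ expresses $\rho_0$ as minus the sum of the other $\rho_j$. Therefore
$$\sum_j|\rho_j|^p\le4\big(\|a\|_p^p+\|a'\|_p^p\big).$$

Take $g$ from Lemma 1 with $D=q-1$, and set
$$G(t)=\sum_{|\nu|\le q-1}\hat g(\nu)\,r(\nu-1)\,e(\nu t)=\sum_j\rho_je^{-\mathrm i\omega_j}g\Big(t+\frac j{2q}\Big).$$
In the first expression, all terms with $\nu\ge1$ vanish. Thus $G$ is a polynomial in $z=e(-t)$ with constant term $r(-1)$. The $p$th power of the modulus of a polynomial is subharmonic, so
$$|y_1-y_0|^p\le\int_0^1|G|^p\le\sum_j|\rho_j|^p\int_0^1g^p\le Cq^{p-1}\big(\|a\|_p^p+\|a'\|_p^p\big).$$
Reversing the order of $y$ gives the same bound for $y_q-y_{q-1}$. ∎

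Let $x\in\mathbb R^n$ with $n\ge2q-1$. Each difference $x_i-x_{i-1}$ lies at the left or right end of some pair of consecutive patches. Summing Lemma 2, or its $1/p$ power, gives
$$\sum_i|x_i-x_{i-1}|^p\le Cq^{p-1}\sum_t\|a(t)\|_p^p, \tag{2}$$
$$\sum_i|x_i-x_{i-1}|\le Cq^{1-1/p}\sum_t\|a(t)\|_p. \tag{3}$$

**Lemma 3.** *Put $b_j(t)=2\sin(\omega_j/2)\,a_j(t)$ for $1\le j<q$. Then*
$$\sum_tV(t)^p\le Cq^{-\kappa}\Big(\sum_t\|b(t)\|_p^p\Big)^{\theta}\Big(\sum_t\|a(t)\|_p^p\Big)^{1-\theta}. \tag{4}$$

*Proof.* Fix $t$ and let $d(u)=x_{t+u}-x_{t+u-1}$ for $1\le u<q$, so that $V=\|d\|_1$. Differencing the cosine expansion and using the orthogonality of the sines,
$$d(u)=-\sum_jb_j\sin(\omega_ju),\qquad b_j=-\frac2q\sum_ud(u)\sin(\omega_ju). \tag{5}$$
Hence $\|b\|_\infty\le2V/q$ and
$$\|d\|_\infty\le\|b\|_1\le(2V/q)^{1-p}\|b\|_p^p .$$
It follows that
$$V\le\|d\|_\infty^{1-p}\|d\|_p^p\le(2V/q)^{(1-p)^2}\big(\|b\|_p^p\big)^{1-p}\|d\|_p^p .$$
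Since $1-(1-p)^2=p(2-p)$, this rearranges to
$$V^p\le Cq^{-(1-p)\theta}\big(\|b\|_p^p\big)^\theta\big(\|d\|_p^p\big)^{1-\theta}.$$

Sum over $t$ with Hölder's inequality. Each difference occurs in fewer than $q$ patches, so (2) bounds the sum of $\|d\|_p^p$ by $Cq^p\sum_t\|a(t)\|_p^p$. The resulting power of $q$ is $-(1-p)\theta+p(1-\theta)=-\kappa$. ∎

*Proof of Theorem 1(a).* Fix $t_2$ and expand
$$X(i,t_2+u)=\sum_lx^{(l)}_i\phi_l(u).$$
The signal $x^{(l)}$ has AC coefficients $a_{jl}(t_1,t_2)$, $j\ge1$. Since $|\phi_l|\le1$, the variation along any line of the patch in the first direction is at most the sum over $l$ of the variations of $x^{(l)}$ on that patch.

Take $p$th powers, apply (4) with $|b_j|\le2|a_j|$, and sum over $l$ and $t_2$. The second direction is symmetric. ∎

### C. The Staircase

Let $R$ be an integer, large enough that $D=\lceil R^\theta\rceil$ satisfies $8D+1\le R$. With $g$ from Lemma 1, define
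$$T_0=1,\qquad T_k(t)=\prod_{i=0}^{k-1}g(R^it).$$
The degree of $T_k$ is at most $R^k/8$, and $0\le T_k\le(R/2)^k$. Expansions $\sum_i\nu_iR^i$ with $|\nu_i|\le D$ are unique. At such a frequency the Fourier coefficient of $T_k$ is $\prod_i\hat g(\nu_i)$, and all other coefficients vanish. In particular $\hat T_k(0)=1$.

We also have
$$\int_0^1T_k^p\le(C_0D^{p-1})^k. \tag{6}$$
To see this, replace $g^p$ on each interval $[i/R,(i+1)/R)$ by its supremum there. Since $D\le R$, Lemma 1 shows that this step function has integral at most $C_0D^{p-1}$. Its values at $t,Rt,R^2t,\dots$ depend on distinct base-$R$ digits of $t$, which are independent.

Given $q$, choose $K$ with $R^K\le q<R^{K+1}$ and write $T=T_K$. For $1\le j<q$ put
$$A_j(v)=-\frac1{q\sin(\omega_j/2)}\cdot\frac1q\sum_{u=0}^{q-1}T\Big(v+\frac uq\Big)\sin(\omega_ju). \tag{7}$$
By (5), these are the AC coefficients of a patch with differences $T(v+u/q)/q$.

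We use Arestov's form of Bernstein's inequality [15]: if $P$ is a trigonometric polynomial of period $1$ and degree at most $N$, then $\|P'\|_{L^p}\le2\pi N\|P\|_{L^p}$ for every $p>0$.

**Lemma 4.** *With $C_1\ge1$ independent of $R$,*
$$\sum_{j=1}^{q-1}\int_0^1|A_j|^p\le C_R\sum_{\substack{k,h\ge0\\k+h\le K}}(C_1R^\kappa)^{k+h}.$$

*Proof. Step 1: a Fourier multiplier.* Since $q\sin(\omega_j/2)\ge j$, we have $|A_j|\le|H_j|/j$, where
$$H_j(v)=\frac1q\sum_{u=0}^{q-1}T(v+u/q)e^{-\mathrm i\omega_ju}.$$
Put $\xi=j/2$. For even $j$, $|H_j|=|\hat T(\xi)|$. For odd $j$, summing the geometric series gives
$$H_j(v)=\sum_\nu M(\nu)\hat T(\nu)e(\nu v),\qquad M(z)=\frac{2}{q\,\big(1-e((z-\xi)/q)\big)} .$$
On the complex region $0<|z-\xi|\le7q/8$, the function $M$ is holomorphic and $|M(z)|\le C/|z-\xi|$.

*Step 2: splitting the spectrum.* For $0\le k\le K$ let
$$\Lambda_k=\Big\{\sum_{i=k}^{K-1}\nu_iR^i:\ |\nu_i|\le D\Big\},\qquad B_{k,\lambda}(v)=\hat T(\lambda)e(\lambda v)T_k(v)\quad(\lambda\in\Lambda_k).$$
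Then $B_{K,0}=T$, and for $k\ge1$,
$$B_{k,\lambda}=\sum_{|\nu|\le D}B_{k-1,\lambda+\nu R^{k-1}}.$$

Let $j$ be odd. Starting from $B_{K,0}$, split a block by this identity whenever $|\lambda-\xi|<R^k/2$. No block of level $0$ is split, because $\xi$ is a half-integer. We obtain $T$ as a sum of distinct blocks, each satisfying
$$R^k/2\le|\lambda-\xi|\le R^{k+1}. \tag{8}$$
The upper bound holds for the initial block because $\xi<q/2$. For any other block, its parent was split, so $|\lambda-\xi|<R^{k+1}/2+DR^k$.

*Step 3: one block.* Suppose that (8) holds. On the disc $|z-\lambda|\le R^k/4$ we have
$$R^k/4\le|z-\xi|\le q/4+q/8+q/2=7q/8 .$$
By Cauchy's estimate, the Taylor coefficients of $M$ at $\lambda$ satisfy $|M_r|\le CR^{-k}(R^k/4)^{-r}$. The spectrum of the block lies within $R^k/8$ of $\lambda$, so its contribution to $H_j$ is
$$\hat T(\lambda)e(\lambda v)\sum_{r\ge0}M_r(2\pi\mathrm i)^{-r}T_k^{(r)}(v).$$
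By Arestov's inequality and (6), the integral of the $p$th power of its modulus is at most
$$CR^{-kp}\sum_{r\ge0}2^{-rp}\int_0^1T_k^p\le C\,(C_0D^{p-1}R^{-p})^k .$$
Consequently,
$$\int_0^1|H_j|^p\le C\sum_{k=0}^K(C_0D^{p-1}R^{-p})^k\,\#\{\lambda\in\Lambda_k:|j-2\lambda|\le2R^{k+1}\}. \tag{9}$$
This also holds for even $j$, by the term $k=0$.

*Step 4: summation.* For fixed $k$ and $\lambda$,
$$\sum_{j\ge1,\ |j-2\lambda|\le2R^{k+1}}j^{-p}\le C_RR^k(R^k+|\lambda|)^{-p}.$$
Indeed, if $|\lambda|\le2R^{k+1}$, every index is at most $6R^{k+1}$. Otherwise there are at most $5R^{k+1}$ indices, each at least $|\lambda|$.

At most $(2D+1)^h$ elements of $\Lambda_k$ have their leading nonzero digit in position $k+h-1$, and each has $|\lambda|\ge R^{k+h-1}/2$. Counting $\lambda=0$ as $h=0$,
$$\sum_{\lambda\in\Lambda_k}(R^k+|\lambda|)^{-p}\le C_RR^{-kp}\sum_{h=0}^{K-k}\big((2D+1)R^{-p}\big)^h .$$
Multiply (9) by $j^{-p}$ and sum over $j$. The result is at most
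$$C_R\sum_{k+h\le K}\big(C_0D^{p-1}R^{1-2p}\big)^k\big((2D+1)R^{-p}\big)^h .$$
Finally, $R^\theta\le D\le2R^\theta$ and $\theta(p-1)+1-2p=\theta-p=\kappa$. Both bases are therefore at most $C_1R^\kappa$. ∎

*Proof of Theorem 1(b).* For $\tau\in[0,1]$ define
$$X(i,i')=\frac1q\sum_{u=1}^iT(\tau+u/q).$$
The only AC coefficients that can be nonzero are $a_{j0}(t)=A_j(v)$, where $v=\tau+t_1/q$. The image is monotone and $\deg T<q$, so both $V(t)$ and the contrast equal $1-T(v)/q$. This lies in $[\frac12,1]$.

The mean of $E_p(X)$ over $\tau$ is the left side of Lemma 4, so some $\tau$ satisfies that bound. If $\kappa<0$, fix $R$ with $C_1R^\kappa\le\frac12$, and the bound is independent of $q$. If $\kappa\ge0$, fix $R$ with $C_1\le R^{\varepsilon/2}$. The bound is then at most
$$C_R(K+1)^2q^{\kappa+\varepsilon/2}\le C_{p,\varepsilon}q^{\kappa+\varepsilon}.\qquad∎$$

### D. Analog Images

*Existence in Theorem 2(a).* It suffices to treat $p^*<p<1$. Fix $R$ with $C_1R^\kappa\le\frac12$.

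Each coefficient $\hat T_K(\nu)$ is eventually constant in $K$. Hence the measures $T_K(t)\,dt$ converge weakly to a probability measure $\mu$ on the circle. Counting frequencies as in Step 4,
$$\sum_{\nu\ne0}\frac{|\hat\mu(\nu)|}{|\nu|}\le C_R\sum_{h\ge1}\Big(\frac{2D+1}R\Big)^h<\infty .$$
The distribution function $f$ of the periodic extension of $\mu$ is therefore continuous. It is nondecreasing and satisfies $f(v+1)=f(v)+1$.

Take $q=R^K$ and fix $v$. The probability measure
$$\frac1q\sum_{u=0}^{q-1}T_K(v+u/q)\,\delta_{v+u/q}$$
has Fourier coefficients $\hat T_K(\nu)$ for $|\nu|\le q/2$, so it also converges weakly to $\mu$. The function $\sin(\pi j(w-v))$ vanishes at both ends of $v\le w\le v+1$, and is thus continuous on the circle. By (7) and integration by parts,
$$A_j(v)\longrightarrow-\frac2{\pi j}\int_v^{v+1}\sin(\pi j(w-v))\,d\mu(w)=c_j(v).$$
Fatou's lemma and Lemma 4 give $\int_0^1\|c(v)\|_p^p\,dv<\infty$. Since $c(v)$ is periodic, the image $I(v_1,v_2)=f(v_1)$ has $E_p(I)<\infty$.

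*Reduction of the remaining claims to one dimension.* For fixed $l$ and $v_2$, let $f(w)$ be the $l$th cosine coefficient of $I(w,v_2+\cdot)$. Its patch coefficients are $c_{jl}(\cdot,v_2)$. For almost every $v_2$ and all $l$, it inherits the hypotheses on $I$.

If all these functions are constant, then $I$ does not depend on its first variable, and the second variable is symmetric. We may therefore work with $f\in L^2([0,L])$ satisfying $E_p(f)<\infty$.

*Pixelization.* Let $n=\lfloor Lq\rfloor-1$ and $\tau\in[0,1/q]$. For $0\le i<n$, let $x_i$ be the mean of $f$ on $[\tau+i/q,\tau+(i+1)/q]$. Patch $t$ of $x$ is the pixelization of the analog patch at $v=\tau+t/q$. Denote its quantities by $a^q(v)$, $b^q(v)$ and $V^q(v)$.

The pixelization of $\cos(\pi ju)$ is $\phi_j$ times a number in $[-1,1]$. Each $\phi_j$ is either zero or $\pm\phi_{j'}$ with $0\le j'<q$ and $|\sin(\omega_{j'}/2)|=|\sin(\omega_j/2)|$. Therefore
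$$\|a^q(v)\|_p\le\|c(v)\|_p,\qquad\|b^q(v)\|_p^p\le\sum_{j\ge1}\Big|2\sin\Big(\frac{\pi j}{2q}\Big)c_j(v)\Big|^p. \tag{10}$$
As $\tau$ varies, the positions $\tau+t/q$ cover an interval $J_q=[0,(\lfloor Lq\rfloor-q)/q]$ once. These intervals lie in $[0,L-1]$, and their right endpoints tend to $L-1$.

*Nonexistence in Theorem 2(a).* Let $p\le p^*$. Integrate (4) over $\tau$, using Hölder's inequality and (10):
$$\int_{J_q}V^q(v)^p\,dv\le Cq^{-\kappa}\Big(\int_0^{L-1}\sum_{j\ge1}\Big|2\sin\Big(\frac{\pi j}{2q}\Big)c_j(v)\Big|^pdv\Big)^\theta E_p(f)^{1-\theta}.$$
Here $\kappa\ge0$, and the integral in parentheses tends to zero by dominated convergence. The right side thus tends to zero, including at $p=p^*$.

By (5), $|a_j^q(v)|\le V^q(v)/j$. Also $a_j^q(v)\to c_j(v)$ for each $j\ge1$. Fatou's lemma gives $c_j(v)=0$ for almost every $v$ and all $j\ge1$. So $f$ is constant on almost every patch, and hence constant.

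*Proof of Theorem 2(b).* Put
$$\Delta_q(v)=q^2\int_0^{1/q}\big(f(v+u)-f(v-u)\big)\,du ,$$
so that $x_i-x_{i-1}=\Delta_q(\tau+i/q)/q$. Integrating (2) and (3) over $\tau$ and using (10),
$$\int_{1/q}^{n/q}|\Delta_q|^p\le Cq^{2p-1}E_p(f),\qquad\int_{1/q}^{n/q}|\Delta_q|\le Cq^{2-1/p}\int\|c(v)\|_p\,dv .$$
Both powers of $q$ are negative for $p<1/2$.

At every point where $f$ is differentiable, $\Delta_q\to f'$. The first bound and Fatou's lemma show that $f'=0$ at almost every such point. This makes an absolutely continuous $f$ constant, and it shows that the monotone example above has derivative zero almost everywhere when $p<1/2$.

Finally, $\Delta_q\to f'$ in distributions for every $f$. If $\int\|c(v)\|_p\,dv<\infty$, the second bound gives $f'=0$ in distributions, and $f$ is again constant. ∎
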